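# Factorization of inverse strongly monotone operators through Hilbert space, with application to monotone inclusions in ℓₚ

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an inverse strongly monotone operator from a real Banach space $E$ into $E^*$ is a composition of two Lipschitz maps passing through a Hilbert space, as every affine one is. If $E$ has Banach–Mazur distance $d$ from a Hilbert space, every 1-inverse strongly monotone operator has such a factorization with constant $\sqrt d$. On $\ell_p^N$, $1\le p\le\infty$, this bound is sharp up to an absolute factor. If $E^*$ fails weak cotype 2, or if $E$ contains uniformly complemented copies of $\ell_p^n$ for some $p\ne2$, then a Baire-generic 1-inverse strongly monotone operator has no such factorization on any ball. This covers all infinite-dimensional $L_p$ spaces with $p\neq2$, and all 2-uniformly convex spaces other than the weak Hilbert spaces. When one factor is required to be affine, the generic conclusion holds in every space not isomorphic to a Hilbert space.

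**Keywords** Inverse strongly monotone · Lipschitz factorization · Laminates · Baire category

**Mathematics Subject Classification** 47H05 · 47J22 · 46B07 · 46B80

## 1 Introduction

The monotone inclusion problem on a real Banach space $E$ asks for a point

$$z\in E\quad\text{with}\quad 0\in Az+Bz, \tag{1}$$

where $B:E\to2^{E^*}$ is maximal monotone and $A:E\to E^*$ is monotone. Forward-backward splitting (Passty 1979) and its descendants are usually studied when $A$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ISM) for some $\alpha>0$, that is,

$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2. \tag{2}$$

Kimura and Nakajo (2019) proved strong convergence of such a method in 2-uniformly convex and uniformly smooth spaces. In the same spaces, Shehu (2019) treated monotone Lipschitz operators, and Muangchoo et al. (2022) proposed an inertial Halpern-type scheme under (2).

To motivate this setting, Muangchoo et al. recall a remark of Hazewinkel, from the series preface in Cioranescu (1990), that probably most mathematical models have no natural home in a Hilbert space. Their own test operators do have one. The image recovery problem is Euclidean, and the example in $\ell_{3/2}$ uses an operator $x\mapsto4x+c$, which passes through $\ell_{3/2}\subset\ell_2\subset\ell_3$. Every affine ISM operator behaves in this way (Remark 1). This suggests the following question.

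> Does condition (2) force $A$ to factor through a Hilbert space, at least by nonlinear Lipschitz maps?

Linear factorization through Hilbert space is classical (Kwapień 1972). Johnson et al. (2009) showed that Lipschitz factors give no advantage for a linear operator, and Chávez-Domínguez (2014) studied the factorization constant for Lipschitz maps. Naor and Young (2022) found Lipschitz maps from subsets of $\ell_p$, $p>2$, into $\ell_1$ that do not factor. These works do not involve monotonicity, and we know of no earlier treatment of the question under (2). Differentiation at a point cannot decide it, since every derivative of an ISM operator is a linear ISM operator and therefore factors.

In this work, we show that (2) improves the trivial bound $d$ on the factorization constant to $\sqrt d$, where $d$ is the distance from $E$ to a Hilbert space. On $\ell_p^N$ no further improvement in order is possible (Theorem 3.2). We then show that Hazewinkel's remark holds for ISM operators in the sense of Baire category (Theorem 3.4). For general Lipschitz factors, we need $E^*$ to fail weak cotype 2 or $E$ to contain uniformly complemented copies of $\ell_p^n$ with $p\ne2$. If one factor is affine, we need only that $E$ is not isomorphic to a Hilbert space.

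The upper bound uses the idea of Minty (1962) of viewing a monotone operator through its graph. The lower bounds use laminates, that is, nested rank-one oscillations, as in Müller and Šverák (2003) and Conti et al. (2005). We raise the Hessian of a convex function on a block of directions and then lower it one direction at a time. A Hilbert space factor must follow the rise but cannot follow the descent, and what it retains accumulates from block to block.

## 2 Preliminaries

All spaces are real. We write $|\cdot|$ and $(\cdot\,|\,\cdot)$ for Hilbert and Euclidean norms and inner products, and $\operatorname{av}_G$ for the mean over a set $G$. Balls are closed and have positive radius. A *gradient* is the derivative of a convex function on $E$.

Let $d_E$ be the Banach–Mazur distance from $E$ to a Hilbert space, with $d_E=\infty$ if there is no isomorphism. Recall that $d_{\ell_p^N}=N^{|1/p-1/2|}$ and that $d_E\le\sqrt{\dim E}$ (Tomczak-Jaegermann 1989).

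For $D\subset E$ and $A:D\to E^*$, put

$$\Gamma(A,D)=\inf\ \operatorname{Lip}(S)\operatorname{Lip}(T),$$

where the infimum runs over Hilbert spaces $H$ and maps $T:D\to H$, $S:T(D)\to E^*$ with $A=S\circ T$. Equivalently, $\Gamma(A,D)$ is the infimum of $\operatorname{Lip}(T)$ over Hilbert-valued maps $T$ such that

$$\|Ax-Ay\|\le|Tx-Ty|\qquad(x,y\in D). \tag{3}$$

Define $\Gamma_{\rm lin}(A,D)$ in the same way, but require $T$ or $S$ to be a continuous affine map on the whole of $E$ or $H$, respectively. Its Lipschitz constant is then the norm of its linear part. Both quantities are positively homogeneous in $A$, and $\Gamma\le\Gamma_{\rm lin}$.

**Remark 1** Let $Ax=A_0x+c$ be $\alpha$-ISM, with $A_0$ linear. Then $|x|=\langle x,A_0x\rangle^{1/2}$ is a Hilbertian seminorm, and $\alpha\|A_0x\|^2\le|x|^2\le\|x\|^2/\alpha$. Hence $\Gamma_{\rm lin}(A,E)\le1/\alpha$.

**Lemma 2.1** *Let $V:E\to\mathbb R^m$ be bounded and linear, and let $\psi:\mathbb R^m\to\mathbb R$ have a Lipschitz gradient. Suppose that, for almost every $z$,*

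$$0\le(D^2\psi(z)Vx\,|\,Vx)\le c\|x\|^2\qquad(x\in E).$$

*Then $A=V^*\nabla\psi(V\,\cdot)$ is a $c^{-1}$-ISM gradient.*

*Proof* By mollification we may assume that $\psi$ is smooth. Then $Ax-Ay=G(x-y)$, where $G$ is the mean of $V^*D^2\psi\,V$ along a segment. The operator $G$ is symmetric and $0\le\langle h,Gh\rangle\le c\|h\|^2$. The Cauchy–Schwarz inequality gives $\|Gh\|^2\le c\langle h,Gh\rangle$. □

The next two lemmas are standard facts about mean derivatives. In both, $Q\subset\mathbb R^m$ is a cube with sides parallel to the axes, and $T:Q\to H$ is $\Lambda$-Lipschitz for the Euclidean norm. Such a map is differentiable almost everywhere.

**Lemma 2.2** *Cut $Q$ into $L$ equal slabs perpendicular to $e_j$. Fix $t\in(0,1)$. Let $Q^+$ consist of the first fraction $t$ of each slab, and let $Q^-=Q\setminus Q^+$. Then*

$$|\operatorname{av}_{Q^+}\partial_lT-\operatorname{av}_{Q^-}\partial_lT|\le2\Lambda/L\qquad(l\ne j).$$

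*Proof* Let $s$ be the side of $Q$. The mean of $\partial_lT$ over the section $\{z_j=\sigma\}$ is $s^{-1}$ times the difference of the means of $T$ over two opposite faces of that section. It is therefore $(2\Lambda/s)$-Lipschitz in $\sigma$, and it varies by at most $2\Lambda/L$ within each slab. □

**Lemma 2.3** *Let $\Phi:Q\to\mathbb R$ satisfy $|\Phi(z)-\Phi(z')|\le|Tz-Tz'|$. Cut $Q$ into $L^m$ equal cubes, and on each of them let $W$ be the mean of $DT$. Then*

$$|\operatorname{av}_Q\partial_h\Phi|\le\operatorname{av}_Q|Wh|+C\Lambda|h|L^{-1/3}\qquad(h\in\mathbb R^m),$$

*where $C$ depends only on $m$.*

*Proof* Assume that $Q=[0,1]^m$ and $|h|=1$, and put $t=L^{-1/3}$. Since $|\partial_h\Phi|\le\Lambda$, we may assume $t<1/4$. Let $\phi$ be a smooth probability density supported in the ball of radius $t^2$, with $|\nabla\phi|\le Ct^{-2m-2}$. Put $Q_t=[2t,1-2t]^m$.

The function $\partial_hT-Wh$ is bounded by $2\Lambda$ and has mean zero on each small cube. These cubes have side $t^3$. Hence, within distance $t$ of $Q_t$,

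$$|T*\phi-T|\le\Lambda t^2,\qquad|\partial_h(T*\phi)-(Wh)*\phi|\le C\Lambda t.$$

For $z\in Q_t$, it follows that

$$|\Phi(z+th)-\Phi(z)|\le\int_0^t(|Wh|*\phi)(z+\sigma h)\,d\sigma+C\Lambda t^2.$$

The integral of the right side over $Q_t$ is at most $t\int_Q|Wh|+C\Lambda t^2$. On the other hand,

$$\int_{Q_t}\big(\Phi(z+th)-\Phi(z)\big)\,dz=\int_0^t\int_{Q_t+\sigma h}\partial_h\Phi\,dz\,d\sigma=t\int_Q\partial_h\Phi+O(\Lambda t^2).$$

Divide by $t$. □

We now describe the linear structure behind our construction. Call a finite family $(y_j)_{j\in I}$ in $E$ *$\beta$-light* if there are finitely many vectors $x_i\in E$ and a matrix $(o_{ij})$ with orthonormal columns such that

$$y_j=\sum_io_{ij}x_i\quad(j\in I),\qquad\sum_i\|x_i\|^2\le\beta^2|I|. \tag{4}$$

A *block system* with parameters $(\beta,\kappa,\varepsilon)$ is a biorthogonal system $(y_j,f_j)_{j\le n}$ in $E\times E^*$, together with a partition of $\{1,\dots,n\}$ into blocks $I_1,\dots,I_R$ of equal size $b$, such that:

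- **P1:** $\sum_{j\in I_r}f_j(x)^2\le\|x\|^2$ for all $x\in E$ and all $r$.
- **P2:** each family $(y_j)_{j\in I_r}$ is $\beta$-light.
- **P3:** the whole family $(y_j)_{j\le n}$ is $\kappa$-light.
- **P4:** $\sum_j\|f_j\|^2\le\varepsilon^2n$.

**Lemma 2.4** *Let $1\le p\le\infty$, $\theta=|1/p-1/2|$ and $n=4^k$. Suppose that the identity of $\ell_p^n$ factors linearly through $E$, with product of norms at most $c$. Then $E$ has a block system with parameters $(c,\,cn^{-\theta/2},\,n^{-\theta/2})$.*

*Proof* Normalize the map $E\to\ell_p^n$ to have norm one. Transporting a system by the two maps multiplies $\beta$ and $\kappa$ by at most $c$, so it suffices to treat $E=\ell_p^n$ with $c=1$.

Put $b=2^k$ and identify $\mathbb R^n$ with $\mathbb R^b\otimes\mathbb R^b$. Let $o_1,\dots,o_b$ be the Walsh orthonormal basis of $\mathbb R^b$, whose entries are $\pm b^{-1/2}$. Index the system by pairs $(r,j)$, with $r$ labelling the block.

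For $p\ge2$, take

$$y_{r,j}=b^{\theta}e_r\otimes e_j,\qquad f_{r,j}=b^{-\theta}e_r\otimes e_j.$$

Hölder's inequality gives P1. For P2, use the vectors $b^\theta e_r\otimes o_t$, which have norm $1$. For P3, use the vectors $b^\theta o_s\otimes o_t$, which have norm $b^{-\theta}$.

For $p\le2$, take

$$y_{r,j}=b^{-\theta}o_r\otimes o_j,\qquad f_{r,j}=b^{\theta}o_r\otimes o_j.$$

Since $\|o_r\|_{p'}=b^{-\theta}$, we have

$$\sum_jf_{r,j}(x)^2=b^{2\theta}\sum_t(o_r\,|\,x_{\cdot t})^2\le\sum_t\|x_{\cdot t}\|_p^2\le\|x\|_p^2.$$

For P2, use the vectors $b^{-\theta}o_r\otimes e_t$, of norm $1$. For P3, use the vectors $b^{-\theta}e_s\otimes e_t$, of norm $b^{-\theta}$.

In both cases $\|f_{r,j}\|=b^{-\theta}$, which gives P4. □

For an operator $u:\ell_2^N\to X$, put $\ell(u)=(\mathbb E\|ug\|^2)^{1/2}$, where $g$ is a standard Gaussian vector. Put also $a_k(u)=\inf\{\|u-v\|:\operatorname{rank}v<k\}$. The space $X$ has *weak cotype 2* if $\sqrt k\,a_k(u)\le C\ell(u)$ for some $C$ and all $u$ and $k$ (Milman and Pisier 1986; Pisier 1989). We use the inequalities $\|u\|\le\ell(u)$ and $\ell(u\Theta)\le\ell(u)\|\Theta\|$.

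**Lemma 2.5** (Vershynin 2018, Theorem 7.7.1, applied to the image of the unit ball under $w^*$) *There is an absolute constant $C_0$ with the following property. If $w:\ell_2^N\to E^*$ and $Z$ is a uniformly random $b$-dimensional subspace, then*

$$\|w|_Z\|\le C_0\big(\ell(w)+\sqrt b\,\|w\|\big)/\sqrt N$$

*with probability at least $1-2e^{-b}$.*

**Lemma 2.6** *If $E^*$ fails weak cotype 2, then for every $R\in\mathbb N$ the space $E$ has a block system with $\beta\le C$ and $\kappa,\varepsilon\le C/\sqrt R$. Here $C$ is absolute.*

*Proof* Let $0<\delta\le1/R$ be small. Choose an operator $v$ into $E^*$ and an index $k$ with $\sqrt{k/2}\,a_k(v)>\ell(v)/\delta$. As in the Dvoretzky–Rogers lemma, choose orthonormal vectors $e_1,e_2,\dots$ successively so that $c_j=\|ve_j\|$ is the norm of $v$ on $\{e_1,\dots,e_{j-1}\}^\perp$. Then $(c_j)$ is nonincreasing and $c_k\ge a_k(v)$.

Let $j\le k$ maximize $jc_j$, and put $i=\lceil j/2\rceil$. Then $c_i\le2c_j$ and $\sqrt j\,c_j\ge\sqrt k\,c_k$. Restrict $v/c_i$ to the span of $e_i,\dots,e_j$, whose dimension $N$ is at least $j/2$. After relabelling, we obtain $u:\ell_2^N\to E^*$ with

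$$\|u\|\le1,\qquad\|ue_l\|\ge\tfrac12\quad(l\le N),\qquad\ell(u)\le\delta\sqrt N.$$

In particular, $N\ge1/(4\delta^2)$.

Choose unit vectors $x_l\in E$ with $\langle x_l,ue_l\rangle\ge1/3$, and define $U:\mathbb R^N\to E$ by $Ue_l=x_l$. The matrix $U^*u$ has trace at least $N/3$, and its rows have length at most one. Its singular values therefore satisfy $\sum s_l\ge N/3$ and $\sum s_l^2\le N$. If $n_0$ of them are at least $1/6$, then $N/3\le N/6+\sqrt{n_0N}$, so $n_0\ge N/36$.

The singular value decomposition gives an $n_0$-dimensional subspace $Z\subset\mathbb R^N$ and a map $\Theta:Z\to\mathbb R^N$ with $\|\Theta\|\le6$ and $U^*u\Theta=\mathrm{id}_Z$. For $w=u\Theta$, we have $\|w\|\le6$ and $\ell(w)\le36\delta\sqrt{n_0}$.

Put $b=\lfloor n_0/R\rfloor$ and $n=Rb$. For small $\delta$, we have $2Re^{-b}<1/2$ and $N\le72n$. Take a random orthonormal system $o_1,\dots,o_n$ in $Z$ and split it into $R$ blocks of size $b$. By Lemma 2.5 and Markov's inequality, there is an outcome for which both of the following hold:

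- the norm of $w$ on the span of each block is at most $C_1/\sqrt R$, where $C_1=42C_0$;
- $\sum_j\|wo_j\|^2\le2(36\delta)^2n$.

Define

$$f_j=\frac{\sqrt R}{C_1}\,wo_j,\qquad y_j=\frac{C_1}{\sqrt R}\,Uo_j.$$

This system is biorthogonal and satisfies P1. Since $\delta\le1/R$, it satisfies P4 with $\varepsilon\le C/\sqrt R$. Finally, the vectors $C_1x_l/\sqrt R$ represent every subfamily of $(y_j)$ as in (4). Their squared norms sum to at most $72C_1^2b=72C_1^2n/R$, which gives P2 and P3. □

## 3 Main results

We prove our lower bounds in a form that is stable under perturbation. Say that $E$ has an *obstruction of size $K$ for $\Gamma$* if, for every $\varrho>0$, there are a 1-ISM gradient $A$ with $A0=0$ and a number $\zeta>0$ such that

$$\sup_D\|\tilde A-A-M\|\le\zeta\quad\Longrightarrow\quad\Gamma(\tilde A,D)\ge K \tag{5}$$

for every ball $D$ of radius $\varrho$, every monotone Lipschitz map $M:D\to E^*$ and every map $\tilde A:D\to E^*$. Obstructions for $\Gamma_{\rm lin}$ are defined in the same way. Replacing $A$ by $\sigma A(\cdot/\sigma)$ shows that it suffices to verify (5) for one value of $\varrho$.

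**Theorem 3.1** *If $E$ has a block system with parameters $(\beta,\kappa,\varepsilon)$, then $E$ has an obstruction for $\Gamma$ of size*

$$\frac1{5\beta(\kappa+2\varepsilon)}.$$

*Proof* **Step 1: coordinates.** By P1, $0<\|f_j\|\le1$. Choose rational numbers $\lambda_j$ and unit vectors $x_j'\in E$ such that

$$\tfrac12\|f_j\|^2\le\lambda_j<\|f_j\|^2,\qquad f_j(x_j')\ge\lambda_j/\|f_j\|. \tag{6}$$

Let $F$ be the span of the $y_j$, the $x_j'$ and the vectors used in P3. Complete $y_1,\dots,y_n$ to a basis $y_1,\dots,y_m$ of $F$ by vectors annihilated by $f_1,\dots,f_n$. Extend the new coordinate functionals to $f_{n+1},\dots,f_m\in E^*$. Put

$$Uz=\sum_{l\le m}z_ly_l,\qquad Vx=(f_l(x))_{l\le m},\qquad\eta=\frac1{2\|V\|^2}.$$

Then $VU$ is the identity of $\mathbb R^m$.

**Step 2: the operator.** We perform $2n$ moves. Go through the blocks in order. In each block, first *raise* its indices one at a time, and then *lower* them one at a time. Start from the matrix $\Sigma_0=\eta\,\mathrm{Id}$. Move $k$ produces $\S_k$ from $\Sigma_{k-1}$ by adding $e_j\otimes e_j$ if it raises $j$, and by subtracting $e_j\otimes e_j$ if it lowers $j$; we write $\Sigma_k$ for this matrix.

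Fix a rational $\lambda_0\in(0,1)$ with $\lambda_0/(1-\lambda_0)\le\eta/2$. To move $k$ we attach a number $t_k$ and a 1-periodic $C^{1,1}$ function $g_k$, as follows.

| Move | $t_k$ | $g_k''$ on $(0,t_k)$ | $g_k''$ on $(t_k,1)$ |
|---|---|---|---|
| raise $j$ | $\lambda_0$ | $1$ | $-\lambda_0/(1-\lambda_0)$ |
| lower $j$ | $1-\lambda_j$ | $-1$ | $(1-\lambda_j)/\lambda_j$ |

These functions exist because the prescribed second derivatives have mean zero.

Let $\tau\in(0,1/4)$ be rational. Choose a smooth function $\chi:\mathbb R^m\to[0,1]$, compactly supported in $(0,1)^m$, with $\chi=1$ on $[\tau,1-\tau]^m$. Let $L$ be a large integer such that $\tau L$ and all the numbers $t_kL$ are integers. A *$k$-cube* is a cube of the standard grid of side $s_k=L^{-3k}$.

Start from $\psi_0(z)=\eta|z|^2/2$ and $\Omega_0=\mathbb R^m$. Suppose that $\psi_{k-1}$ has been constructed, together with a union $\Omega_{k-1}$ of $(k-1)$-cubes. Let move $k$ act on the index $j$, and put $\omega=s_{k-1}/L$. On each $(k-1)$-cube $Q\subset\Omega_{k-1}$, with lower corner $z_Q$, add to $\psi_{k-1}$ the function

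$$\chi\Big(\frac{z-z_Q}{s_{k-1}}\Big)\,\omega^2g_k(z_j/\omega). \tag{7}$$

Call the result $\psi_k$. Put

$$Q'=z_Q+s_{k-1}[\tau,1-\tau]^m,\qquad Q^+=\{z\in Q':z_j/\omega\in[0,t_k]+\mathbb Z\},\qquad\Omega_k=\bigcup_QQ^+.$$

We ignore the null set of grid hyperplanes. The set $\Omega_k$ is $\mathbb Z^m$-periodic and is a union of grid cubes of side $Ls_k$. Moreover, $D^2\psi_k=\Sigma_k$ on $\Omega_k$. Put $\psi=\psi_{2n}$.

The Hessian of (7) is $\chi g_k''\,e_j\otimes e_j$ plus an error of norm at most $C_\tau/L$. Take $L$ so large that this error is at most $\eta/4$. For almost every $z$, let $k$ be the last index with $z\in\Omega_k$. Only move $k+1$, if it exists, can change the Hessian at $z$ from $\Sigma_k$. The table therefore shows that, for some $r$ and $j$,

$$0\le D^2\psi(z)\le2\eta\,\mathrm{Id}+\sum_{l\in I_r}e_l\otimes e_l+\lambda_j^{-1}e_j\otimes e_j.$$

By P1 and (6), $(D^2\psi(z)Vx\,|\,Vx)\le(1+1+2)\|x\|^2$. Lemma 2.1 shows that

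$$A_1=V^*\nabla\psi(V\,\cdot)$$

is a $\frac14$-ISM gradient. Also $A_10=0$, since the functions (7) vanish near the origin.

**Step 3: an arbitrary factorization.** Put $\varrho=\sum_l\|y_l\|$ and $\zeta=s_{2n}/L$. Let $D$ be a ball of radius $\varrho$. Suppose that $\sup_D\|\tilde A-A_1-M\|\le\zeta$, with $M$ monotone and Lipschitz. Suppose also that a $K$-Lipschitz map $T$ satisfies (3) for $\tilde A$ on $D$. Then $\tilde A$ is Lipschitz as well.

The ball $D$ contains a set $x_0+U[0,1]^m$ with $Vx_0\in\mathbb Z^m$. We identify this set with $[0,1]^m$, identify $F$ with $\mathbb R^m$, and restrict each $\Omega_k$ to $[0,1]^m$. Almost everywhere, $DT:F\to H$ has norm at most $K$ with respect to the norm of $E$. The same holds for all means of $DT$.

On each $k$-cube, let $W_k$ be the mean of $DT$. Put

$$q_k(j)=\big(\operatorname{av}_{\Omega_k}|W_ky_j|^2\big)^{1/2},\qquad\gamma=\tau+L^{-1/3}.$$

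Below, $C$ depends only on the block system and the choices in Step 1. In particular, it does not depend on $\tau$, $L$, $D$, $M$, $\tilde A$ or $T$.

**Step 4: the factor must follow the rise.** Let move $k$ be the last raising move of the block $I_r$. We claim that

$$\Big(\sum_{j\in I_r}q_k(j)^2\Big)^{1/2}\ge\frac{\sqrt b}{\beta}-C(K+1)\gamma. \tag{8}$$

Fix a grid cube $Q\subset\Omega_k$ of side $Ls_k$, and consider the bilinear form

$$\mathfrak b(x,h)=\operatorname{av}_Q\partial_h\langle x,\tilde A\rangle\qquad(x\in E,\ h\in F).$$

Each later perturbation (7) is either compactly supported inside $Q$ or zero on $Q$. Thus $\operatorname{av}_QD^2\psi=\Sigma_k$, and $A_1$ contributes at least $1$ to $\mathfrak b(y_j,y_j)$ for $j\in I_r$. The contribution of $M$ is nonnegative by monotonicity. Integration in $z_j$ shows that $\tilde A-A_1-M$ contributes at most $2\|y_j\|\zeta/(Ls_k)\le C/L$ in absolute value.

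Let $x_i$ and $o_{ij}$ be given by P2, and put $h_i=\sum_{j\in I_r}o_{ij}y_j$. For every linear map $W:F\to H$, we have $\sum_i|Wh_i|^2=\sum_{j\in I_r}|Wy_j|^2$. Apply Lemma 2.3 to $\langle x_i,\tilde A\rangle$ and $\|x_i\|T$, and then use the Cauchy–Schwarz inequality:

$$\begin{aligned}
b-C\gamma&\le\sum_{j\in I_r}\mathfrak b(y_j,y_j)=\sum_i\mathfrak b(x_i,h_i)\\
&\le\sum_i\|x_i\|\operatorname{av}_Q|W_kh_i|+CK\gamma\\
&\le\beta\sqrt b\,\Big(\operatorname{av}_Q\sum_{j\in I_r}|W_ky_j|^2\Big)^{1/2}+CK\gamma.
\end{aligned}$$

This holds for every such cube $Q$, which proves (8).

**Step 5: the factor cannot follow the descent.** We claim that

$$q_k(j)\ge q_{k-1}(j)-CK\gamma\qquad\text{if move $k$ acts on an index other than $j$,} \tag{9}$$

$$q_k(j)\ge q_{k-1}(j)-2K\|f_j\|-CK\gamma\qquad\text{if move $k$ lowers $j$.} \tag{10}$$

Fix a $(k-1)$-cube $Q\subset\Omega_{k-1}$. Let $W$, $W'$, $W^+$ and $W^-$ be the means of $DT$ over $Q$, $Q'$, $Q^+$ and $Q'\setminus Q^+$, respectively. Then

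$$\|W-W'\|\le CK\tau,\qquad W^+-W'=(1-t_k)(W^+-W^-).$$

Let move $k$ act on the index $i$. The cube $Q'$ contains $(1-2\tau)L\ge L/2$ full periods in the $i$-th coordinate. Lemma 2.2 gives

$$|(W^+-W^-)y_l|\le CK/L\qquad(l\ne i). \tag{11}$$

Hence $|W^+y_j-Wy_j|\le CK\gamma$ when $j\ne i$.

Suppose now that the move lowers $j=i$. The vector $x_j'-f_j(x_j')y_j$ is a linear combination of the $y_l$ with $l\ne j$. By (11) and $\|W^\pm\|\le K$,

$$f_j(x_j')\,|(W^+-W^-)y_j|\le2K+CK/L.$$

Here $1-t_k=\lambda_j\le\|f_j\|f_j(x_j')$ by (6). It follows that

$$|W^+y_j-Wy_j|\le2K\|f_j\|+CK\gamma.$$

Since $Q^+$ is a union of $k$-cubes, Jensen's inequality gives $\operatorname{av}_{Q^+}|W_ky_j|^2\ge|W^+y_j|^2$. All the sets $Q^+$ have the same measure. Taking quadratic means over $Q$ now proves (9) and (10).

**Step 6: conclusion.** By P3, every linear map $W:F\to H$ of norm at most $K$ satisfies $\sum_{j\le n}|Wy_j|^2\le K^2\kappa^2n$. Therefore

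$$\Big(\sum_{j\le n}q_{2n}(j)^2\Big)^{1/2}\le K\kappa\sqrt n.$$

After the last raising move of its block, each index is lowered once and is not otherwise moved. Combining (8), (9), (10) and P4 with the triangle inequality in $\mathbb R^n$, we obtain

$$\frac{\sqrt n}{\beta}\le K\kappa\sqrt n+2K\varepsilon\sqrt n+C(K+1)\gamma.$$

Choose $\tau$ small and then $L$ large, depending only on $C$, $n$ and the parameters. The last inequality then forces $K\ge4/\big(5\beta(\kappa+2\varepsilon)\big)$. Thus $A=A_1/4$ satisfies (5) with tolerance $\zeta/4$. □

**Theorem 3.2**

(i) *If $d_E<\infty$, $D\subset E$ and $A:D\to E^*$ is $\alpha$-ISM, then $\Gamma(A,D)\le\sqrt{d_E}/\alpha$.*

(ii) *Let $E=\ell_p^N$ with $1\le p\le\infty$. There is a 1-ISM gradient $A$ on $E$ such that $\Gamma(A,D)\ge\sqrt{d_E}/22$ for every ball $D$ of radius one.*

*Proof* (i) We may assume $\alpha=1$. Let $d>d_E$, and choose an isomorphism $P:E\to H$ with $|Px|\le\|x\|\le d|Px|$. Put $\hat P=(P^*)^{-1}$. Then $\|\hat P\|\le d$ and $\langle h,u\rangle=(Ph\,|\,\hat Pu)$. Define

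$$Tx=\Big(\sqrt{d/2}\;Px,\ \ \frac{1}{\sqrt{2d}}\,\hat PAx\Big)\in H\oplus H.$$

Write $h=x-y$ and $u=Ax-Ay$, and note that $\|u\|\le\|h\|$. Then

$$\|u\|^2\le\langle h,u\rangle\le|Ph|\,|\hat Pu|\le\frac d2|Ph|^2+\frac1{2d}|\hat Pu|^2=|Tx-Ty|^2\le d\|h\|^2.$$

So $T$ satisfies (3) and is $\sqrt d$-Lipschitz.

(ii) Choose $n=4^k$ with $n\le N<4n$, and put $\theta=|1/p-1/2|$. Lemma 2.4 and Theorem 3.1 give an obstruction of size

$$n^{\theta/2}/15\ge N^{\theta/2}/(15\sqrt2)\ge\sqrt{d_E}/22.\qquad\square$$

If one factor is affine, the square root disappears. The bound $\Gamma_{\rm lin}(A,D)\le d_E$ for 1-ISM operators follows by taking $T=P$. The next result shows that it has the right order in every space.

**Theorem 3.3** *For every $0<K<d_E$, the space $E$ has an obstruction for $\Gamma_{\rm lin}$ of size $K/4$.*

*Proof* The Hilbertian seminorms bounded by $K\|\cdot\|$ form a compact set for pointwise convergence, and none of them dominates $\|\cdot\|$. Hence there are unit vectors $h_1,\dots,h_n$ such that every Hilbertian seminorm with $|h_j|\ge1$ for all $j$ has supremum greater than $K$ on the unit ball.

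Choose norming functionals $f_j$ for the $h_j$. Write $f_j=V^*a_j$, where $V:E\to\mathbb R^m$ is bounded and onto, and put $\eta=1/(2\|V\|^2)$. Let $g$ be the raising function of Step 2, with $\lambda_0$ so small that $\lambda_0|a_j|^2/(1-\lambda_0)\le\eta/2$ for all $j$. Choose smooth functions $\chi_j$ with values in $[0,1]$ and disjoint compact supports in $(0,1)^m$, each equal to one on some nonempty open set.

Let $\psi$ be $\eta|z|^2/2$ plus the $\mathbb Z^m$-periodic extension of

$$\sum_j\chi_j(z)\,L^{-2}g\big(L(a_j\,|\,z)\big).$$

For large $L$, at almost every point we have $0\le D^2\psi\le2\eta\,\mathrm{Id}+a_j\otimes a_j$ for some $j$. Moreover, for each $j$, we have $D^2\psi=\eta\,\mathrm{Id}+a_j\otimes a_j$ on a nonempty open periodic set. By Lemma 2.1, $A=\frac12V^*\nabla\psi(V\,\cdot)$ is a 1-ISM gradient, and $A0=0$.

By periodicity, there are $t,\varrho>0$ such that every ball $D$ of radius $\varrho$ contains, for each $j$, two points $x$ and $x+th_j$ with $\langle h_j,A(x+th_j)-Ax\rangle\ge t/2$. If $\tilde A$ is as in (5) with $\zeta=t/8$, then

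$$\langle h_j,\tilde A(x+th_j)-\tilde Ax\rangle\ge t/4.$$

Let $\tilde A=S\circ T$. If $T$ is affine with linear part $T_0$, then $4\operatorname{Lip}(S)|T_0h_j|\ge1$ for all $j$. If $S$ is affine with linear part $S_0$, then $4\operatorname{Lip}(T)|S_0^*h_j|\ge1$ for all $j$. In both cases the choice of the $h_j$ gives $4\operatorname{Lip}(S)\operatorname{Lip}(T)\ge K$. □

Let $\mathcal M(E)$ be the set of 1-ISM operators $E\to E^*$, with the topology of uniform convergence on bounded sets. It is convex and completely metrizable.

**Theorem 3.4** *Suppose that at least one of the following holds:*

- **(H1)** *$E^*$ fails weak cotype 2;*
- **(H2)** *for some $p\in[1,\infty]$ with $p\ne2$, the identities of the spaces $\ell_p^n$ factor linearly through $E$ with uniformly bounded norms.*

*Then:*

(a) *There is a 1-ISM gradient $A_*$ with $A_*0=0$ such that $\Gamma(A_*+M,D)=\infty$ for every ball $D$ and every monotone map $M:D\to E^*$.*

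(b) *The operators $A\in\mathcal M(E)$ with $\Gamma(A,D)<\infty$ for some ball $D$ form a meagre subset of $\mathcal M(E)$.*

*With $\Gamma_{\rm lin}$ in place of $\Gamma$, statements (a) and (b) hold for every $E$ that is not isomorphic to a Hilbert space.*

*Proof* Lemmas 2.4 and 2.6 and Theorem 3.1 give obstructions for $\Gamma$ of arbitrarily large size. Theorem 3.3 does the same for $\Gamma_{\rm lin}$. The rest of the proof is identical in the two cases.

(a) Let $A_k$ satisfy (5) with $K=4^k$ and $\varrho=1/k$. Put $A_*=\sum_{k\ge1}2^{-k}A_k$. Since $\|A_kx\|\le\|x\|$, the series converges uniformly on bounded sets, and its sum is a 1-ISM gradient.

Suppose that $\Gamma(A_*+M,D)<\infty$. Then $M$ is Lipschitz on $D$, so $2^k(A_*+M)$ is the sum of $A_k$ and a monotone Lipschitz map. For large $k$, the ball $D$ contains a ball of radius $1/k$. Now (5) gives $\Gamma(A_*+M,D)\ge2^k$ for all large $k$, a contradiction.

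(b) Let $\mathcal F_k$ consist of those operators for which $\Gamma\le k$ on some ball of radius $1/k$ contained in $\{\|x\|\le k\}$. The set in (b) is $\bigcup_k\mathcal F_k$.

Fix $A'\in\mathcal M(E)$ and $t\in(0,1)$. Take $A$ and $\zeta$ satisfying (5) with $K=2k/t$ and $\varrho=1/k$, and put $A_t=(1-t)A'+tA$. Suppose that $\tilde A$ is within $t\zeta$ of $A_t$ on $\{\|x\|\le k\}$. Applying (5) to $\tilde A/t$, with $M=(1-t)A'/t$, shows that $\tilde A\notin\mathcal F_k$. So $A_t$ has a neighbourhood disjoint from $\mathcal F_k$. Since

$$\|A_tx-A'x\|\le t(\|A'x\|+\|x\|),$$

we have $A_t\to A'$ as $t\to0$. Hence $\mathcal F_k$ is nowhere dense. □

## 4 An application and an example

We return to the spaces in which the algorithms for (1) were studied. A space is *weak Hilbert* if it has both weak type 2 and weak cotype 2. Type 2 implies weak type 2, and $E$ is weak Hilbert if and only if $E^*$ is (Pisier 1988).

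**Corollary 4.1** *Let $E$ be 2-uniformly convex and uniformly smooth.*

(i) *Every ISM operator on $E$ satisfies $\Gamma_{\rm lin}(A,E)<\infty$ if and only if $E$ is isomorphic to a Hilbert space.*

(ii) *If $E$ is not a weak Hilbert space, then a generic 1-ISM operator on $E$ has no Lipschitz factorization through a Hilbert space on any ball.*

*Proof* Part (i) follows from Theorem 3.4 and the bound $\Gamma_{\rm lin}\le d_E/\alpha$. For (ii), the dual $E^*$ is 2-uniformly smooth and so has type 2. If it also had weak cotype 2, then $E$ would be weak Hilbert. Hence (H1) holds. □

**Example 1** (An example in $\ell_{3/2}$) Let $\iota:\ell_{3/2}\to\ell_3$ be the inclusion and let $c=(3,2,1,0,0,\dots)$. Muangchoo et al. (2022) test their method on

$$Ax=4\iota x+c,\qquad Bx=2\iota x,$$

restricted to three coordinates. On the whole of $\ell_{3/2}$, the operator $A$ is $\frac14$-ISM, the solution of (1) is $z=-c/6$, and both operators factor through $\ell_2$.

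The space $\ell_{3/2}$ satisfies (H2). Take $A_*$ from Theorem 3.4(a) and put

$$\hat Ax=Ax+A_*(x-z).$$

Since $\|u+v\|^2\le5\big(\tfrac14\|u\|^2+\|v\|^2\big)$, the operator $\hat A$ is $\frac15$-ISM. The sum $\hat A+B$ is strictly monotone and vanishes at $z$. Thus $(\hat A,B)$ satisfies the same standing assumptions and has the same unique solution. By Theorem 3.4(a), neither $\hat A$ nor $\hat A+B$ factors through a Hilbert space on any ball, however small.

## 5 Discussion

In finite dimension, Theorems 3.2 and 3.3 determine the following worst-case constants up to absolute factors.

| Class of 1-ISM operators | on $\ell_p^N$ | on $\ell_{3/2}^N$ | over all $N$-dimensional spaces |
|---|---|---|---|
| affine | $1$ | $1$ | $1$ |
| all, Lipschitz factors | $N^{\lvert 1/p-1/2\rvert/2}$ | $N^{1/12}$ | $N^{1/4}$ |
| all, one affine factor | $N^{\lvert 1/p-1/2\rvert}$ | $N^{1/6}$ | $N^{1/2}$ |

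The lower bounds are attained by gradients, so they already occur in smooth convex minimization. They concern the representation of operators, and we make no claim about the speed of any particular algorithm.

Two questions remain open here. First, we have not decided whether every ISM operator has a Lipschitz factorization when $E$ is not isomorphic to a Hilbert space but satisfies neither (H1) nor (H2). Among 2-uniformly convex spaces, only the weak Hilbert spaces are affected. Second, we do not know whether $\sqrt{d_E}$ is the worst-case order of $\Gamma$ for every finite-dimensional $E$. A positive answer to the second question would remove both hypotheses from Theorem 3.4, provided the lower bounds were stable in the sense of (5).

## 6 Conclusion

Inverse strong monotonicity reduces the cost of a Lipschitz factorization through Hilbert space from $d_E$ to $\sqrt{d_E}$, and this order is exact on $\ell_p^N$. In every infinite-dimensional $L_p$ space with $p\ne2$, and in every 2-uniformly convex space that is not weak Hilbert, a generic 1-ISM operator has no such factorization on any ball. In these spaces, the affine test operators are therefore not typical of the class for which the Banach space algorithms were designed.

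## References

Chávez-Domínguez JA (2014) Lipschitz factorization through subsets of Hilbert space. J Math Anal Appl 418:344–356

Cioranescu I (1990) Geometry of Banach spaces, duality mappings and nonlinear problems. Kluwer, Dordrecht

Conti S, Faraco D, Maggi F (2005) A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. Arch Ration Mech Anal 175:287–300

Johnson WB, Maurey B, Schechtman G (2009) Non-linear factorization of linear operators. Bull Lond Math Soc 41:663–668

Kimura Y, Nakajo K (2019) Strong convergence for a modified forward-backward splitting method in Banach spaces. J Nonlinear Var Anal 3:5–18

Kwapień S (1972) Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. Studia Math 44:583–595

Milman VD, Pisier G (1986) Banach spaces with a weak cotype 2 property. Isr J Math 54:139–158

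Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. Duke Math J 29:341–346

Muangchoo K, Adamu A, Ibrahim AH, Abubakar AB (2022) An inertial Halpern-type algorithm involving monotone operators on real Banach spaces with application to image recovery problems. Comput Appl Math 41:364

Müller S, Šverák V (2003) Convex integration for Lipschitz mappings and counterexamples to regularity. Ann Math 157:715–742

Naor A, Young R (2022) Foliated corona decompositions. Acta Math 229:55–200

Passty GB (1979) Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J Math Anal Appl 72:383–390

Pisier G (1988) Weak Hilbert spaces. Proc Lond Math Soc 56:547–579

Pisier G (1989) The volume of convex bodies and Banach space geometry. Cambridge University Press, Cambridge

Shehu Y (2019) Convergence results of forward-backward algorithms for sum of monotone operators in Banach spaces. Results Math 74:138

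Tomczak-Jaegermann N (1989) Banach–Mazur distances and finite-dimensional operator ideals. Longman, Harlow

Vershynin R (2018) High-dimensional probability. Cambridge University Press, Cambridge
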